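\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\B{\mathbb{B}}
\newcommand\Sph{\mathbb{S}}
\newcommand\cN{\mathcal{N}}
\newcommand\cT{\mathcal{T}}
\newcommand\fT{\mathfrak{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the Morse index and the limit points of smooth relaxation methods in disjunctive programming}
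\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mathematical programs with disjunctive constraints (MPDCs) are commonly solved through a sequence of smooth nonlinear programs. Under the MPDC-tailored linear independence constraint qualification, we determine exactly which multiplier conditions such a method can guarantee in the limit, for each bound on the Morse index of its iterates. The answer is a chain of stationarity conditions of levels $j=0,1,2,\ldots$, defined by the connectivity of sets of descent directions. For every smooth relaxation, every stationary point of level $j$ is a limit of approximate KKT points with at most $j$ Hessian eigenvalues diverging to $-\infty$. Conversely, each disjunctive set has one relaxation which admits no other such limits, for all $j$ at once. Level $0$ is M-stationarity. The top level is C-stationarity for complementarity constraints and weak stationarity for switching constraints. Hence, no smooth relaxation can improve on these two notions if only approximate KKT points are computed.
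\end{abstract}

\noindent\textbf{MSC:} 90C30, 90C33, 49J52, 58E05

\section{Introduction}\label{sec:introduction}

We consider \emph{mathematical programs with disjunctive constraints} (MPDCs),
\begin{equation}\label{eq:MPDC}\tag{MPDC}
	\begin{aligned}
		f(x)&\,\rightarrow\,\min\\
		F(x)&\,\in\,D.
	\end{aligned}
\end{equation}
The data $f\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are of class $C^2$, and $D=\bigcup_{i=1}^rD_i$ with nonempty polyhedral sets $D_i\subset\R^m$. The feasible set is called $X$. Programs with complementarity, vanishing, cardinality, and switching constraints (MPCCs, MPVCs, CCMPs, and MPSCs) are of this type. Mehlitz \cite{Meh} introduced a linear independence constraint qualification, MPDC-LICQ, for the general model and showed that local minimizers which satisfy it are strongly stationary.

In practice, \eqref{eq:MPDC} is often replaced by a sequence of smooth nonlinear programs, and the known guarantees for the resulting limit points are much weaker than strong stationarity. For MPCCs, the relaxation of Scholtes \cite{Sch} leads to C-stationary points, and to M-stationary points if the iterates satisfy second-order conditions. For the scheme of Lin and Fukushima \cite{LF}, M-stationarity already follows if the reduced Hessians are bounded from below. The method of Kanzow and Schwartz \cite{KS13} reaches M-stationarity from first-order information, but loses this property when the subproblems are solved inexactly \cite{KS15}. Related results are available for MPVCs \cite{HPPSS}, CCMPs \cite{BKS}, and MPSCs \cite{KMS}. Among recent proposals, the smoothing in \cite{WTMP} again gives C-stationarity in general, while \cite{LS26} obtains M-stationarity by keeping the subproblems disjunctive. Each of these results concerns particular methods. They leave open whether a better smooth method exists, and what can be achieved for a general set $D$.

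In this paper, we answer both questions under MPDC-LICQ. A vector $\lambda$ is a limiting normal to $D$ at $y$ if and only if the set $\{h\in T\mid\lambda\cdot h>0\}$ is empty for the tangent cone $T$ to $D$ at points arbitrarily close to $y$. Replacing ``empty'' by ``not $(j-1)$-connected'' gives cones
\[
	\cN_D(y)=\cN^0_D(y)\subset\cN^1_D(y)\subset\dots\subset\cN^m_D(y)=\cN^{m+1}_D(y)=\dots
\]
and associated notions of \emph{stationarity of level $j$}. We say that a sequence of approximate KKT points has index at most $j$ if all but $j$ eigenvalues of its reduced Hessians stay bounded from below. Our main result, Theorem~\ref{thm:main}, has two parts.
\begin{itemize}
	\item Every stationary point of level $j$ is the limit of such a sequence for \emph{every} smooth relaxation, whatever penalty terms, constraints, and auxiliary variables it uses.
	\item There is \emph{one} relaxation, depending only on $D$, which has no other limits of this kind, for all $f$, $F$, and $j$.
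\end{itemize}
Thus, M-stationarity is the best multiplier condition that second-order solvers can guarantee, and level $m$ is the best one for first-order solvers. No choice of positive subproblem tolerances changes this, see Remark~\ref{rem:tolerances}.

The closest earlier work is the critical point theory for particular classes of disjunctive programs in \cite{JRS,DSS,LS22,Shi}, whose stationarity notions turn out to be our top level. For the Scholtes relaxation and nondegenerate points, L\"ammel and Shikhman \cite{LS25} compare the Morse index of the iterates with the C-index of their limit. The sets $\{h\in T\mid\lambda\cdot h>0\}$ correspond to the lower half-links of stratified Morse theory \cite{GM}, and Proposition~\ref{prop:ascent} is a dimension-restricted analogue of the weak slope \cite{DM}. For continuous functions, Vichery \cite{Vic} defines a homological subdifferential and shows that it is contained in the limit of the subdifferentials of any uniformly convergent sequence. This is a first-order counterpart of our lower bound.

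The paper is organized as follows. Section~\ref{sec:preliminaries} collects notation and tools. The stationarity conditions are introduced in Section~\ref{sec:hierarchy}, and the main result is proved in Section~\ref{sec:relaxations}. In Section~\ref{sec:application}, we compute all levels for MPCCs, MPVCs, CCMPs, and MPSCs. Section~\ref{sec:conclusions} comments on the scope of the results.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Basic notation}

We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm, $\B_\varepsilon(x)$ for the closed $\varepsilon$-ball around $x$, and $t^\pm:=\max\{\pm t,0\}$. The closed unit ball of $\R^i$ and its boundary are $\B^i$ and $\Sph^{i-1}$. In particular, $\B^0$ is a point and $\Sph^{-1}=\varnothing$. All \emph{maps} are continuous. The \emph{Morse index} of a critical point of a $C^2$ function is the number of negative eigenvalues of the Hessian. A nonempty finite union of polyhedral sets (cones) is called a \emph{disjunctive set (cone)}.

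\subsection{Topology}

Let $j\in\N_0$. A space $A$ is \emph{$(j-1)$-connected} if, for $0\leq i\leq j$, each map $\Sph^{i-1}\to A$ extends to a map $\B^i\to A$. For $j=0,1,2$, this means that $A$ is nonempty, path connected, and simply connected, respectively. A \emph{complex} is the underlying space of a finite simplicial complex.

We use the following standard facts, see \cite{Hat,Hu}. An $(m-1)$-connected triangulable space of dimension less than $m$ is contractible. A disjunctive set is triangulable and is a retract of an open neighborhood. A disjunctive cone can be subdivided into a simplicial fan and, being contractible, is a retract of the ambient space.

\subsection{Variational analysis}

Let $\cT_D(y)$, $\widehat\cN_D(y)$, and $\cN_D(y)$ be the tangent, Fr\'echet normal, and limiting normal cone to $D$ at $y\in D$. Near $y$, the set $D$ coincides with $y+\cT_D(y)$. Hence, the finite family
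\[
	\fT_D(y):=\{\cT_{\cT_D(y)}(d)\mid d\in\cT_D(y)\}
\]
consists of the tangent cones to $D$ at its points in any sufficiently small open ball around $y$. Its members are the second-order tangent sets of $D$ at $y$, see \cite[Lemma~2.4]{Meh}. It follows that
\begin{equation}\label{eq:nearby}
	\cN_D(y)=\bigcup_{T\in\fT_D(y)}T^\circ,
	\qquad
	\fT_D(y')\subset\fT_D(y)\quad\text{for all $y'\in D$ near $y$,}
\end{equation}
where $T^\circ$ is the polar cone. For $\bar x\in X$, we set
\[
	V:=\sum_{i\colon F(\bar x)\in D_i}\spa\widehat\cN_{D_i}(F(\bar x))
\]
and let $\Pi$ be the orthogonal projection onto $V$. By \cite[Definition~3.1]{Meh}, \emph{MPDC-LICQ} holds at $\bar x$ if $\nabla F(\bar x)^\top$ is injective on $V$. By \cite[Lemma~3.5]{Meh}, the cone $\cT_D(F(\bar x))$ is invariant under translations from $V^\perp$. Its tangent cones inherit this property, so
\begin{equation}\label{eq:splitting}
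	\forall T\in\fT_D(F(\bar x))\colon\quad T=(T\cap V)+V^\perp.
\end{equation}

\begin{lemma}\label{lem:chart}
Let MPDC-LICQ hold at $\bar x\in X$, and let $T\in\fT_D(F(\bar x))$. Then there are points $\hat x\in X$ arbitrarily close to $\bar x$ such that $\Sigma(x):=\Pi(F(x)-F(\hat x))$ has a surjective derivative $\R^n\to V$ at $\hat x$, and $X$ coincides with $\Sigma^{-1}(T\cap V)$ near $\hat x$.
\end{lemma}
\begin{proof}
Let $T$ be the tangent cone to $\cT_D(F(\bar x))$ at $d$. MPDC-LICQ says that $\Pi\nabla F(\bar x)$ maps onto $V$. For small $t>0$, we can therefore solve $\Pi(F(\hat x)-F(\bar x))=t\Pi d$ with $\hat x$ near $\bar x$, and $\Pi\nabla F(\hat x)$ is still onto. By \eqref{eq:splitting}, we have $F(\hat x)\in D$ and $\cT_D(F(\hat x))=T$. Applying \eqref{eq:splitting} to $T$ gives the last claim.
\end{proof}

\section{An MPDC-tailored hierarchy of stationarity conditions}\label{sec:hierarchy}

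For a disjunctive cone $T\subset\R^m$ and $\lambda\in\R^m$, we call
\[
	T^\lambda:=\{h\in T\mid\lambda\cdot h>0\}
\]
the \emph{ascent set} of $\lambda$. If $\lambda$ is a Lagrange multiplier, its elements correspond to descent directions of the objective function.

\begin{definition}\label{def:level}
For $y\in D$ and $j\in\N_0$, we set
\[
	\cN^j_D(y):=\{\lambda\in\R^m\mid T^\lambda\text{ is not $(j-1)$-connected for some }T\in\fT_D(y)\}.
\]
A point $\bar x\in X$ is \emph{stationary of level $j$} if $\nabla f(\bar x)+\nabla F(\bar x)^\top\lambda=0$ for some $\lambda\in\cN^j_D(F(\bar x))$.
\end{definition}

These cones increase with $j$. By \eqref{eq:nearby}, we have $\cN^0_D=\cN_D$, so level $0$ is M-stationarity in the sense of \cite{FKO}. The set $T^\lambda$ is homotopy equivalent to $\{h\in T\mid\lambda\cdot h=1\}$, which has dimension less than $m$. Thus, $\cN^j_D=\cN^m_D$ for $j\geq m$, and at this level ``$(j-1)$-connected'' means ``contractible''.

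If $T+\R v=T$ for some $v$ with $\lambda\cdot v\neq0$, then $T^\lambda$ is the product of the cone $T\cap\{\lambda\}^\perp$ and an open ray, so it is contractible. Together with \eqref{eq:nearby} and \eqref{eq:splitting}, this shows that
\begin{equation}\label{eq:in_V}
	\cN^j_D(y)\subset\cN^j_D(F(\bar x))\subset V\qquad\text{for all $y\in D$ near $F(\bar x)$.}
\end{equation}
In particular, the multiplier in Definition~\ref{def:level} is unique under MPDC-LICQ.

\begin{example}\label{ex:complex}
Let $\mathcal K$ be a simplicial complex on $\{1,\ldots,m\}$, and minimize $-\sum_ix_i$ over $D:=\{x\geq0\mid\supp x\in\mathcal K\}$. MPDC-LICQ holds, and $\lambda=(1,\ldots,1)$. The tangent cone at $d\neq0$ is invariant under $\R d$ and $\lambda\cdot d>0$, so its ascent set is contractible. The ascent set at the origin is homotopy equivalent to $\mathcal K$. Hence, the origin is stationary of level $j$ if and only if $\mathcal K$ is not $(j-1)$-connected. Spheres show that no two levels coincide for all disjunctive sets. Since triviality of finitely presented groups is undecidable \cite{Rab}, no algorithm decides stationarity of level $2$ for arbitrary $D$.
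\end{example}

We next show that $\lambda\notin\cN^j_D(y)$ holds exactly when $j$-dimensional families of points can be pushed in the direction $\lambda$ at a uniform rate. The first step is to fill spheres by balls of controlled size.

\begin{lemma}\label{lem:filling}
Let $T$ be a disjunctive cone and $\lambda\notin\cN^j_T(0)$. For $x\in T$, $\varrho>0$, and $c\in\{2,-\infty\}$, set
\[
	A_c(x,\varrho):=\{z\in T\cap\B_\varrho(x)\mid\lambda\cdot(z-x)>c\}.
\]
Let $i\in\N_0$, with $i\leq j$ if $c=2$. For each $\varrho>0$, there is $\varrho'>0$ such that, for all $x\in T$, each map $\Sph^{i-1}\to A_c(x,\varrho)$ extends to a map $\B^i\to A_c(x,\varrho')$.
\end{lemma}
\begin{proof}
Otherwise, there are $x_\nu\in T$ and maps $\alpha_\nu\colon\Sph^{i-1}\to A_c(x_\nu,\varrho)$, $\nu\in\N$, without an extension into $A_c(x_\nu,\nu)$. The pieces of $T$ are described by finitely many inequalities $a_l\cdot z\leq0$. Along a subsequence, each $a_l\cdot x_\nu$ is bounded or tends to $\pm\infty$. Let $d_\nu$ be the orthogonal projection of $x_\nu$ onto the common kernel of those $a_l$ for which it is bounded. Then $|x_\nu-d_\nu|\leq b$ for some constant $b$, and each $a_l\cdot d_\nu$ vanishes or tends to $\pm\infty$. Consequently, there is a union $T'$ of polyhedral cones such that, on any fixed ball, $T-d_\nu$ coincides with $T'$ for large $\nu$. It contains $x_\nu-d_\nu$ and hence the origin. Thus, $d_\nu\in T$ and $T'=\cT_T(d_\nu)$, so $(T')^\lambda$ is $(j-1)$-connected.

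The map $\beta_\nu:=\alpha_\nu-d_\nu$ takes values in $\B_{\varrho+b}(0)$ and in
\[
	A_\nu:=\{z\in T'\mid\lambda\cdot z>c_\nu\},\qquad c_\nu:=c+\lambda\cdot(x_\nu-d_\nu)<M:=3+b|\lambda|.
\]
To reach a contradiction, it suffices to extend $\beta_\nu$ within $A_\nu$ and within a ball independent of $\nu$. If $c_\nu<0$, we contract radially to the origin.

Let $c_\nu\geq0$, so that $c=2$ and $i\leq j$. Subdivide $T'$ into a simplicial fan. For $z\in(T')^\lambda$, write $z=\sum_vt_vv$ in the generators of a cone containing it, and set
\[
	\tilde z:=\sum_{\lambda\cdot v>0}t_vv,\qquad p(z):=\frac{M\tilde z}{\lambda\cdot\tilde z}.
\]
The map $p$ is continuous and bounded, satisfies $\lambda\cdot p=M$, and $z$ and $p(z)$ lie in a common cone of the fan. Hence, line segments give a homotopy in $A_\nu$ from $\beta_\nu$ to $p\circ\beta_\nu$. There is an extension $\bar\beta_\nu\colon\B^i\to(T')^\lambda$ of $\beta_\nu$, and $p\circ\bar\beta_\nu$ extends $p\circ\beta_\nu$ within $A_\nu$. The homotopy and this extension are bounded independently of $\nu$.
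\end{proof}

\begin{proposition}\label{prop:ascent}
Let $T$ be a disjunctive cone. Then $\lambda\notin\cN^j_T(0)$ holds if and only if there is $C>0$ with the following property. For each complex $Y$ of dimension at most $j$, each map $e\colon Y\to T$, and each $\theta>0$, there is a homotopy $e_s\colon Y\to T$, $s\in[0,1]$, such that
\[
	e_0=e,\qquad|e_s-e|\leq C\theta,\qquad\lambda\cdot(e_1-e)\geq\theta.
\]
\end{proposition}
\begin{proof}
Since $T$ is a cone, it suffices to consider $\theta=1$.

Let $\lambda\notin\cN^j_T(0)$. Subdivide $Y$ until $e(\sigma)$ has diameter at most $\min\{1,1/|\lambda|\}$ for every simplex $\sigma$, and let $x_\sigma$ minimize $z\mapsto\lambda\cdot z$ on $e(\sigma)$. For a face $\tau$ of $\sigma$, we then have $A_c(x_\tau,\varrho)\subset A_c(x_\sigma,\varrho+1)$. By induction over the skeleta, Lemma~\ref{lem:filling} yields a map $e_1$ with $e_1(\sigma)\subset A_2(x_\sigma,\varrho_{\dim\sigma})$, where the radii $\varrho_0,\ldots,\varrho_j$ do not depend on $Y$ or $e$. In particular, $\lambda\cdot(e_1-e)\geq1$. The same induction over the cells $\sigma\times[0,1]$, with $c=-\infty$, joins $e$ to $e_1$ by a homotopy whose displacement is bounded independently of $Y$ and $e$.

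Conversely, let $C$ be as stated. Fix $d\in T$, $T':=\cT_T(d)$, $i\leq j$, and a map $\alpha\colon\Sph^{i-1}\to(T')^\lambda$. After scaling, we may assume that $\lambda\cdot\alpha>C|\lambda|$. Let $\bar\alpha\colon\B^i\to T'$ be its radial extension with $\bar\alpha(0)=0$. For large $M$, the sets $T-Md$ and $T'$ coincide on the ball of radius $\max|\bar\alpha|+C$ around the origin. Apply the assumption to $e:=Md+\bar\alpha$. Then $e_1-Md$ maps $\B^i$ into $(T')^\lambda$, and $e_s-Md$ is a homotopy in $(T')^\lambda$ from $\alpha$ to the boundary values of this map. Hence, $\alpha$ extends to $\B^i$ within $(T')^\lambda$.
\end{proof}

\begin{corollary}\label{cor:closed}
The set $\gph\cN^j_D:=\{(y,\lambda)\mid y\in D,\,\lambda\in\cN^j_D(y)\}$ is closed.
\end{corollary}
\begin{proof}
We have $\cN^j_D(y)=\cN^j_T(0)$ for $T=\cT_D(y)$. If $\lambda$ has the property from Proposition~\ref{prop:ascent} and $|\lambda'-\lambda|\leq1/(2C)$, then $2\lambda'$ has it as well. Thus, $\cN^j_D(y)$ is closed, and the claim follows from \eqref{eq:nearby}.
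\end{proof}

We will need a version of Proposition~\ref{prop:ascent} in which the base point, the direction, and the level all vary.

\begin{lemma}\label{lem:simultaneous}
Let $E_j\subset(D\times\R^m)\setminus\gph\cN^j_D$, $j=0,\ldots,2m$, be compact. Then there are $C,\eta_0>0$ such that the following holds. Let $Y$ be a complex with subcomplexes $Y_j$ of dimension at most $j$, let $(z,\xi)\colon Y\to D\times\R^m$ be a map, and let $0<\gamma\leq\eta\leq\eta_0$. Then there is a map $z^*\colon Y\to D$ with
\[
	|z^*-z|\leq C\eta,\qquad\xi\cdot(z^*-z)\geq-\gamma
\]
on $Y$, and with $\xi\cdot(z^*-z)\geq\eta$ on $Y_j\cap(z,\xi)^{-1}(E_j)$ for every $j$.
\end{lemma}
\begin{proof}
Cover each $E_j$ by finitely many balls centered in $E_j$. List all of them as $\B_{\delta_p}(\bar z_p,\bar\xi_p)$, $p=1,\ldots,\bar p$, with associated levels $j_p$. Let $C_p$ be the constant from Proposition~\ref{prop:ascent} for $\cT_D(\bar z_p)$, $\bar\xi_p$, and $j_p$. The cover can be chosen such that $4C_p\delta_p\leq1$ and $D$ coincides with $\bar z_p+\cT_D(\bar z_p)$ on $\B_{3\delta_p}(\bar z_p)$. Set $\bar C:=\max_pC_p$, $C:=5\bar p\bar C$, and $\eta_0:=\min_p\delta_p/C$. After subdividing $Y$, we find subcomplexes $Y^p$ with
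\[
	Y_{j_p}\cap(z,\xi)^{-1}(\B_{\delta_p}(\bar z_p,\bar\xi_p))\subset Y^p\subset Y_{j_p}\cap(z,\xi)^{-1}(\B_{2\delta_p}(\bar z_p,\bar\xi_p)).
\]
It suffices to construct maps $z_0=z,z_1,\ldots,z_{\bar p}=:z^*$ from $Y$ to $D$ such that
\begin{equation}\label{eq:one_step}
	|z_p-z_{p-1}|<5\bar C\eta,\qquad\xi\cdot(z_p-z_{p-1})>-\gamma/\bar p
\end{equation}
hold on $Y$, and $\xi\cdot(z_p-z_{p-1})\geq2\eta$ holds on $Y^p$.

Given $z_{p-1}$, apply Proposition~\ref{prop:ascent} to $z_{p-1}-\bar z_p$ on $Y^p$, $N$ times in succession, with $\theta:=4\eta/N$. The total displacement is at most $4\bar C\eta$, so after adding $\bar z_p$ back, all points stay in $\B_{3\delta_p}(\bar z_p)$ and hence in $D$. Since $|\xi-\bar\xi_p|\leq1/(2C_p)$ on $Y^p$, each completed step increases the inner product with $\xi$ by at least $\theta/2$. During a step, it decreases by at most $\bar C\theta\max|\xi|$. For large $N$, we thus obtain a homotopy $H\colon Y^p\times[0,1]\to D$ which starts at $z_{p-1}$, gains at least $2\eta$ in total, and satisfies \eqref{eq:one_step} with each $H(\cdot,s)$ in place of $z_p$.

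By Tietze's theorem and a neighborhood retraction onto $D$, we extend $H$ to a map $W\times[0,1]\to D$ with $H(\cdot,0)=z_{p-1}$, where $W$ is an open neighborhood of $Y^p$ in $Y$. The strict inequalities persist if $W$ is small. Choose a map $\chi\colon Y\to[0,1]$ with support in $W$ and $\chi=1$ on $Y^p$. We set $z_p:=H(\cdot,\chi(\cdot))$ on $W$ and $z_p:=z_{p-1}$ elsewhere.
\end{proof}

\section{Smooth relaxations and MPDC-LICQ}\label{sec:relaxations}

\subsection{Relaxations and their limits}

\begin{definition}\label{def:relaxation}
A \emph{relaxation} of $D$ is a sequence of $C^1$ functions $\varphi_k\colon\R^m\times\R^{p_k}\to[0,\infty)$ and $g_k\colon\R^m\times\R^{p_k}\to\R^{q_k}$, where $p_k,q_k\in\N_0$, with the following properties.
\begin{enumerate}
	\item[(R1)] There are $\delta_k>0$ such that $y\in D$ whenever, along a subsequence, $y_k\to y$, $g_k(y_k,w_k)\leq\delta_k$ componentwise, and $\varphi_k(y_k,w_k)$ is bounded.
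	\item[(R2)] There are continuous maps $\omega_k\colon D\to\R^{p_k}$ such that $g_k(y,\omega_k(y))\leq0$ on $D$, and $\varphi_k(y,\omega_k(y))\to0$ uniformly on bounded subsets of $D$.
\end{enumerate}
The associated subproblems, in the variables $(x,w)$, are
\begin{equation}\label{eq:Pk}\tag{P$_k$}
	f(x)+\varphi_k(F(x),w)\,\rightarrow\,\min,\qquad g_k(F(x),w)\leq0.
\end{equation}
\end{definition}

Condition (R1) says that infeasible points are eventually excluded, and (R2) says that feasible points are retained. The schemes in \cite{Sch,LF,KS13} are relaxations with $\varphi_k=0$ and $p_k=0$. The quadratic penalty method is one with $p_k=q_k=0$. If $D$ consists of the vectors with at most $\kappa$ nonzero entries, the constraints $|y_iw_i|\leq1/k$, $0\leq w_i\leq1$, and $\sum_iw_i\geq m-\kappa$ form a relaxation with $\omega_k(y)_i=(1-k|y_i|)^+$.

Let $\mathcal L_k(x,w,\mu):=f(x)+\varphi_k(F(x),w)+\mu\cdot g_k(F(x),w)$. We call $(x,w,\mu)$ with $\mu\geq0$ an \emph{$\varepsilon$-KKT point} of \eqref{eq:Pk} if, for all components $g_{k,i}=g_{k,i}(F(x),w)$,
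\[
	|\nabla_{(x,w)}\mathcal L_k(x,w,\mu)|\leq\varepsilon,\qquad g_{k,i}\leq\varepsilon,\qquad|\mu_ig_{k,i}|\leq\varepsilon,\qquad\mu_i=0\ \text{ if }\ g_{k,i}<-\varepsilon.
\]
Its \emph{reduced Hessian} is the restriction of $\nabla^2_{(x,w)}\mathcal L_k$ to the orthogonal complement of the gradients of those constraints with $\mu_i>0$.

\begin{definition}\label{def:limit}
A point $\bar x$ is a \emph{limit} of a relaxation if, along a subsequence, there are $\varepsilon_k$-KKT points $(x_k,w_k,\mu_k)$ of \eqref{eq:Pk} such that $\varepsilon_k\to0$, $x_k\to\bar x$, and $\varphi_k(F(x_k),w_k)$ is bounded. For a relaxation of class $C^2$, it is a limit \emph{of index at most $j$} if, in addition, there is $c>0$ such that each of the reduced Hessians has at most $j$ eigenvalues below $-c$.
\end{definition}

Limits are feasible by (R1). A solver which enforces approximate second-order necessary conditions produces limits of index $0$.

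\subsection{Limits which cannot be avoided}

We use a min-max argument. It combines a second-order deformation in the spirit of Fang and Ghoussoub \cite{FG} with Struwe's monotonicity trick \cite{Str}; see \cite{BCJS} for such a combination in another setting. The trick localizes the critical points without any bound on the derivatives of the relaxation.

\begin{lemma}\label{lem:deformation}
Let $E\colon\R^N\to\R$ be of class $C^1$, let $Q$ be a compact subset of an open set $W$, and let $i\in\N_0$. Assume that $Q$ contains no critical point of $E$, or that $E$ is of class $C^2$ and all critical points in $Q$ have Morse index larger than $i$. Then there is $\eta>0$ such that, for each map $\gamma\colon\B^i\to\R^N$ and each $\delta>0$, there is a map $\gamma'\colon\B^i\to\R^N$ with
\[
	E\circ\gamma'\leq E\circ\gamma+\delta\ \text{ on }\B^i,\qquad E\circ\gamma'\leq E\circ\gamma-\eta\ \text{ on }\gamma^{-1}(Q),
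\]
and with $\gamma(a),\gamma'(a)\in W$ whenever $\gamma(a)\neq\gamma'(a)$.
\end{lemma}
\begin{proof}
There are $\sigma>0$ and balls $\B_{\delta_p}(v_p)$, $p=1,\ldots,\bar p$, which cover $Q$ and satisfy $\delta_p\leq1$ and $\B_{3\delta_p}(v_p)\subset W$, such that one of the following holds throughout $\B_{3\delta_p}(v_p)$:
\begin{enumerate}
	\item[(a)] $\nabla E\cdot d_p\leq-\sigma$ for a fixed unit vector $d_p$;
	\item[(b)] $d^\top\nabla^2E\,d\leq-2\sigma$ for all unit vectors $d$ in a fixed subspace $Z_p$ of dimension $i+1$.
\end{enumerate}
Set $t:=\min_p\delta_p/\bar p$. Choose maps $\chi_p\colon\B^i\to[0,1]$ which equal $1$ where $\gamma\in\B_{\delta_p}(v_p)$ and vanish where $\gamma\notin\B_{2\delta_p}(v_p)$. Starting from $\gamma_0:=\gamma$, define $\gamma_p:=\gamma_{p-1}+t\chi_pd_p$. In case (b), we use $d_p:=-e_p/|e_p|$, where $e_p\colon\B^i\to Z_p\setminus\{0\}$ is a map within distance $\delta'$ of the projection of $\nabla E\circ\gamma_{p-1}$ onto $Z_p$. Such a map exists for each $\delta'>0$ because $\dim Z_p>i$, and it gives $\nabla E(\gamma_{p-1})\cdot d_p\leq\delta'$.

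If $\chi_p(a)>0$, all points $\gamma_0(a),\ldots,\gamma_{\bar p}(a)$ lie in $\B_{3\delta_p}(v_p)$. In both cases, Taylor's theorem therefore yields $E\circ\gamma_p\leq E\circ\gamma_{p-1}+\delta'-\sigma t^2\chi_p^2$. For small $\delta'$, the claim holds with $\gamma':=\gamma_{\bar p}$ and $\eta:=\sigma t^2/2$.
\end{proof}

Below, $L(x,\lambda):=f(x)+\lambda\cdot F(x)$ is the Lagrangian of \eqref{eq:MPDC}.

\begin{theorem}\label{thm:lower}
Let $\bar x\in X$ satisfy MPDC-LICQ and be stationary of level $j$ with multiplier $\lambda$. Then $\bar x$ is a limit of every relaxation of $D$, and a limit of index at most $j$ of every relaxation of class $C^2$. In Definition~\ref{def:limit}, one can take any $c>0$ for which $\nabla^2_{xx}L(\bar x,\lambda)+cI$ is positive definite.
\end{theorem}
\begin{proof}
\emph{Step 1: removing the constraints.} Fix any sequence of positive numbers $\varepsilon_k\to0$ and set
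\[
	\Phi_k:=\varphi_k+\frac{\varepsilon_k}{3}\log\Bigl(1+\frac{P_k}{b_k}\Bigr),\qquad P_k:=\sum_i(g_{k,i}^+)^3.
\]
Here, $b_k>0$ is so small that $\Phi_k\leq k$ implies $g_k\leq\min\{\delta_k,\varepsilon_k\}$. Then $(\Phi_k)$ is a relaxation without constraints, with the same maps $\omega_k$, and it is of class $C^2$ if the given one is. The multipliers $\mu_i:=\varepsilon_k(g_{k,i}^+)^2/(b_k+P_k)$ satisfy $0\leq\mu_ig_{k,i}\leq\varepsilon_k$ and vanish where $g_{k,i}\leq0$. With these multipliers, the gradient of $f(x)+\Phi_k(F(x),w)$ equals $\nabla_{(x,w)}\mathcal L_k$, and the reduced Hessian is a restriction of the Hessian of this function. Hence, it suffices to prove the theorem for $(\Phi_k)$.

\emph{Step 2: a min-max value.} By \eqref{eq:splitting} and \eqref{eq:in_V}, there is $T\in\fT_D(F(\bar x))$ such that $K^\lambda$ is not $(j-1)$-connected, where $K:=T\cap V$. Choose $i\leq j$ and a map $\alpha\colon\Sph^{i-1}\to K^\lambda$ which does not extend to a map $\B^i\to K^\lambda$. Let $\bar\alpha\colon\B^i\to K$ be its radial extension, and let $R\colon V\to K$ be a retraction.

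Fix a small $\varepsilon>0$. Take $\hat x\in\B_\varepsilon(\bar x)$ and $\Sigma$ from Lemma~\ref{lem:chart}, and $\varrho\in(0,\varepsilon]$ such that $X$ coincides with $\Sigma^{-1}(K)$ on $\B_\varrho(\hat x)$. Since $\lambda\in V$, we have
\[
	\ell(x):=-\lambda\cdot(F(x)-F(\hat x))=-\lambda\cdot\Sigma(x).
\]
Let $\varsigma$ be a local $C^1$ right inverse of $\Sigma$ with $\varsigma(0)=\hat x$. The quotient $\lambda\cdot\alpha/|\alpha|$ is bounded away from zero. After scaling $\alpha$ down, $x^0:=\varsigma\circ\bar\alpha$ therefore maps $\B^i$ into $X\cap\B_\varrho(\hat x)$, and there is $\beta\in(0,\varepsilon]$ with
\[
	\ell(x^0)+\varepsilon|x^0-\hat x|^2\leq0\ \text{ on }\B^i,\qquad\ell(x^0)+\varepsilon|x^0-\hat x|^2\leq-2\beta\ \text{ on }\Sph^{i-1}.
\]
Set $w^0_k:=\omega_k\circ F\circ x^0$, and choose $\theta_k\in(0,\varepsilon_k^2/4]$ with $\theta_k\max|w^0_k|^2\to0$. For $\tau\in[0,\varepsilon]$, define
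\[
	E_{k,\tau}(x,w):=\ell(x)+\Phi_k(F(x),w)+\theta_k|w|^2+\tau|x-\hat x|^2,\qquad c_k(\tau):=\inf_{\gamma\in\Gamma_k}\max_{\B^i}E_{k,\tau}\circ\gamma,
\]
where $\Gamma_k$ is the set of all maps $\B^i\to\B_\varrho(\hat x)\times\R^{p_k}$ which agree with $(x^0,w^0_k)$ on $\Sph^{i-1}$. By (R2), we have $\limsup_kc_k(\varepsilon)\leq0$, and $E_{k,\tau}(x^0,w^0_k)\leq-\beta$ on $\Sph^{i-1}$ for large $k$.

The $x$-component of each $\gamma\in\Gamma_k$ meets the compact set
\[
	S:=\{x\in\B_\varrho(\hat x)\mid\lambda\cdot R(\Sigma(x))\leq0\},
\]
since otherwise its composition with $R\circ\Sigma$ would extend $\alpha$ within $K^\lambda$. We have $\ell\geq0$ on $S\cap X$. By (R1) and $\Phi_k\geq0$, the infimum of $E_{k,0}$ over $S\times\R^{p_k}$ thus has a nonnegative lower limit. Since $c_k$ is nondecreasing, it follows that $c_k\to0$ uniformly on $[0,\varepsilon]$.

\emph{Step 3: a critical point.} Let $k$ be large. Then $|c_k|\leq\beta/4$, and Lebesgue's theorem on monotone functions gives $\tau\in(0,\varepsilon)$ with $c_k'(\tau)<\varrho^2/8$. Write $E:=E_{k,\tau}$ and $\bar c:=c_k(\tau)$. We claim that the compact set
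\[
	Q:=\{(x,w)\mid|x-\hat x|\leq\varrho/2,\ |E(x,w)-\bar c|\leq\beta/4\}
\]
contains a critical point of $E$, of Morse index at most $i$ in the $C^2$ case. Suppose not. Lemma~\ref{lem:deformation} with $W:=\{|x-\hat x|<\varrho,\ E>-\beta\}$ then provides some $\eta>0$. For small $t>0$, the number $s:=t\varrho^2/8$ is less than $\min\{\eta,\beta/4\}$, and there is $\gamma\in\Gamma_k$ with $E_{k,\tau+t}\circ\gamma\leq\bar c+s$. Hence, $E\circ\gamma\leq\bar c+s$ everywhere, and $E\circ\gamma\leq\bar c-s$ where $|x-\hat x|>\varrho/2$. It follows that $E\circ\gamma\leq\bar c-s$ outside $\gamma^{-1}(Q)$. With $\delta:=s/2$, the lemma gives $\gamma'\in\Gamma_k$ with $\max E\circ\gamma'<\bar c$. This contradiction proves the claim.

\emph{Step 4: conclusion.} At this critical point, $|x-\bar x|\leq2\varepsilon$ and $\Phi_k+\theta_k|w|^2\leq\beta/2-\ell(x)=O(\varepsilon)$. Up to a constant,
\[
	f(x)+\Phi_k(F(x),w)=E(x,w)+L(x,\lambda)-\tau|x-\hat x|^2-\theta_k|w|^2.
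\]
Since $\nabla_xL(\bar x,\lambda)=0$, the $x$-gradient of the left-hand side is $O(\varepsilon)$. Its $w$-gradient has norm $2\theta_k|w|\leq2\sqrt{\theta_k}\leq\varepsilon_k$. In the $C^2$ case, its Hessian has at most $i\leq j$ eigenvalues below $-c$ if $\varepsilon$ is small and $k$ is large. A diagonal argument for $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}\label{rem:tolerances}
Solving the subproblems more accurately does not help. Prescribe tolerances $\varepsilon_k>0$ tending to zero, let $\lambda\in\cN^j_D(\bar x)$, and apply the proof to $F(x)=x$ and $f(x)=-\lambda\cdot x$. The resulting points meet the prescribed tolerances, except that the $x$-gradient $r_k$ of $\mathcal L_k$ is only known to tend to zero. Choose a subsequence with $|r_{k_\nu}|\leq2^{-\nu^2}$, add a free variable $t\in\R$, and use the objective
\[
	-\lambda\cdot x-\sum_\nu\chi(2^\nu t)\,r_{k_\nu}\cdot x,
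\]
where $\chi\in C^\infty$ has support in $(3/4,5/4)$ and equals $1$ near $1$. This function is of class $C^\infty$. At $t=2^{-\nu}$, it removes the residual and adds no curvature. We obtain $\varepsilon_{k_\nu}$-KKT points converging to $(\bar x,0)$, whose multiplier is still $\lambda$.
\end{remark}

\subsection{An optimal relaxation}

The construction has two ingredients. First, a rapidly oscillating term pins all critical points to the centers of the cells of a fine grid, so that a cell of dimension $j$ carries $j$ directions of negative curvature. Away from $\gph\cN^j_D$, Lemma~\ref{lem:simultaneous} moves the cells of dimension $j$ downhill. Second, a periodic variable performs this move once per period, which destroys the corresponding critical points. The next lemma provides the second ingredient. It is inspired by Mather's use of the mapping torus \cite{Mat}.

\begin{lemma}\label{lem:suspension}
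Let $k\in\N$, and let $\Theta,\Delta\in C^\infty(\R^m\times\R^p)$ satisfy $\Theta>0$ and $\Delta\geq-\Theta/2$. Assume that $Q:=\{(y,u)\mid|y|\leq k,\ \Theta(y,u)\leq4k\}$ is compact and that some map $u'\colon Q\to\R^p$ satisfies
\begin{equation}\label{eq:return}
	\forall(y,u)\in Q\colon\quad\Theta(y,u'(y,u))<\Theta(y,u)+\Delta(y,u).
\end{equation}
Then there is a $C^\infty$ function $\Phi(y,w)$, where $w=(u,b,s)\in\R^p\times\R^p\times\R$, which is $2$-periodic in $s$ and has the following properties.
\begin{enumerate}
	\item[(i)] We have $\Phi(y,w)\geq\frac12\inf\Theta(y,\cdot)$ everywhere, and $\Phi(y,u,0,\frac12)=(\Theta+\frac12\Delta)(y,u)$ on $Q$.
	\item[(ii)] The set $Z:=\{(y,w)\mid|y|\leq k,\ \Phi(y,w)\leq k\}$ is compact modulo the period.
	\item[(iii)] Let $(y,w)\in Z$ and $\nabla_w\Phi(y,w)=0$. Then $(y,u)\in Q$ and $\Delta(y,u)\geq0$. Moreover, for some $a\in[0,1]$, the gradient and the Hessian of $\Phi$ with respect to $(y,u)$ differ at this point by at most $1/k$ from those of $\Theta+a\Delta$.
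\end{enumerate}
\end{lemma}
\begin{proof}
By uniform approximation, we may assume that $u'$ is a polynomial map. Set $\Theta_0(y,u,b):=\Theta(y,u)+|b|^2$ and $Q_0:=\{|y|\leq k,\ \Theta_0\leq4k\}$. For $\varepsilon>0$, consider the diffeomorphism
\[
	J(y,u,b):=(y,\,u'(y,u)+\varepsilon b,\,-\varepsilon u).
\]
It is smoothly isotopic to the identity through diffeomorphisms preserving $y$: rotate $(u,b)$ into $(b,-u)$, scale by $\varepsilon$, and then add $tu'(y,u)$, $t\in[0,1]$. By \eqref{eq:return}, we can fix $\varepsilon$ such that $W:=\Theta_0\circ J-\Theta_0-\Delta$ is negative on the compact set $Q_0$. Let $\chi$ be a $C^\infty$ function with values in $[0,1]$ which vanishes near $Q_0$ and equals $1$ on $\{W\geq0\}$. Define
\[
	\Theta_1:=\Theta_0+\Delta+\chi\,(1+W^2),\qquad\Theta_{i+2}:=\Theta_i\circ J\quad(i\in\Z).
\]
Then $\Theta_1=\Theta_0+\Delta$ near $Q_0$. Everywhere, we have $\Theta_1\geq\Theta_0/2$ and $\Theta_2<\Theta_1$, and hence also $\Theta_0<\Theta_{-1}$.

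Interpolate $i\mapsto\Theta_i$ piecewise linearly in $s\in\R$, and convolve in $s$ with an even nonnegative mollifier supported in $[-\theta,\theta]$, where $\theta<1/4$. The result $\Psi$ is of class $C^\infty$ and satisfies $\Psi(\cdot,s+2)=\Psi(J(\cdot),s)$. Choose a smooth family of diffeomorphisms $A_s$ preserving $y$ such that $A_s$ is the identity for $s\leq5/4$ and $A_s=J^{-1}$ for $s\geq7/4$. Set $\Phi(\cdot,s):=\Psi(A_s(\cdot),s)$ for $s\in[-1/4,9/4]$. Then $\Phi(\cdot,s+2)=\Phi(\cdot,s)$ for $|s|\leq1/4$, so $\Phi$ extends to a periodic $C^\infty$ function.

Each $\Psi(\cdot,s)$ is a convex combination of neighboring functions $\Theta_i$. Each $\Theta_i$ is at least $\frac12\inf\Theta(y,\cdot)$, and $\{|y|\leq k,\ \Theta_i\leq k\}$ is compact. This gives (i) and (ii).

For (iii), we may assume that $s\in[-\theta,2-\theta]$. Critical points of $\Phi(y,\cdot)$ correspond to those of $\Psi(y,\cdot)$ with the same $s$. For $s\in[1+\theta,2-\theta]$, we have $\partial_s\Psi=\Theta_2-\Theta_1<0$. Hence, $s\in[-\theta,1+\theta]$, and $\Phi=\Psi$ near the given point. For such $s$,
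\begin{equation}\label{eq:interpolation}
	\Psi(\cdot,s)=\Theta_0+a(\Theta_1-\Theta_0)+a_-(\Theta_{-1}-\Theta_0)+a_+(\Theta_2-\Theta_1)
\end{equation}
with $a\in[0,1]$, $a_\pm\geq0$, and $a_-+a_+\leq2\theta$. The functions $\Theta_0$ and $\Theta_1$ have total weight at least $1/2$, so $\Psi\geq\Theta_0/4$ and $(y,u,b)\in Q_0$. Furthermore, $0=\partial_s\Psi$ is a convex combination of $\Theta_1-\Theta_0=\Delta$ and the negative numbers $\Theta_0-\Theta_{-1}$ and $\Theta_2-\Theta_1$. Thus, $\Delta(y,u)\geq0$. The last claim follows from \eqref{eq:interpolation} and the compactness of $Q_0$ if $\theta$ is small enough.
\end{proof}

\begin{theorem}\label{thm:upper}
Each disjunctive set $D\subset\R^m$ has a relaxation $\mathcal R^*$ without constraints, given by functions $\varphi_k\in C^\infty(\R^m\times\R^{4m+1})$, with the following property. If $|y|\leq k$, $\varphi_k(y,w)\leq k$, and $|\nabla_w\varphi_k(y,w)|\leq1$, then there is $j\in\{0,\ldots,2m\}$ such that
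\[
	\dist\bigl((y,\nabla_y\varphi_k(y,w)),\gph\cN^j_D\bigr)<5/k
\]
and $\nabla^2_{ww}\varphi_k(y,w)$ has at least $j$ eigenvalues below $-k$.
\end{theorem}
\begin{proof}
Fix $k$, set $\rho:=k^3$, and write $u=(z,\xi)\in\R^m\times\R^m$. We choose parameters $\eta$, $\delta$, and $h$ in this order.

\emph{Step 1: the functions $\Theta$ and $\Delta$.} For $j=0,\ldots,2m$, let $d_j(u):=\dist(u,\gph\cN^j_D)$. Choose $\psi_j\in C^\infty(\R^{2m},[0,1])$ with $\psi_j=0$ where $d_j\leq1/(2k)$ and $\psi_j=1$ where $d_j\geq1/k$. Let $C$ and $\eta_0$ be the constants from Lemma~\ref{lem:simultaneous} for
\[
	E_j:=\{u\in D\times\R^m\mid|u|\leq9k^2+1,\ d_j(u)\geq1/(4k)\}.
\]
Fix $\eta\in(0,\min\{\eta_0,1/k\}]$ so small that $\gamma:=\eta/(6(2m+1))$ satisfies
\begin{equation}\label{eq:eta}
	(\rho+1)(2C\eta)^2\leq\gamma,\qquad(1+4\rho)\sqrt{10\gamma}\leq1/k.
\end{equation}
For $\delta\in(0,1/k]$, let $P\in C^\infty(\R^m,[0,5k])$ vanish on $D$ and equal $5k$ where $\dist(\cdot,D)\geq\delta$. Set
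\[
	\zeta:=2\rho(y-z)-\xi,\qquad G(y,u):=\rho|y-z|^2+|\zeta|^2+P(z).
\]
On the compact set $\widehat Q:=\{|y|\leq k,\ G\leq4k\}$, we have $|y-z|\leq2/k$, $|u|\leq9k^2$, and $\dist(z,D)\leq\delta$. Let $U$ be the projection of $\widehat Q$ onto the $u$-space.

Let $\chi\in C^\infty(\R)$ be even, $1$-periodic, and nondecreasing on $[0,1/2]$, with $\chi=0$ on $[0,1/6]$ and $\chi=1$ on $[1/3,1/2]$. Let $\vartheta\in C^\infty(\R)$ be nonincreasing, with $\vartheta=1$ on $(-\infty,0]$ and $\vartheta=0$ on $[1,\infty)$. For a mesh size $h>0$, define
\begin{align*}
	N(u)&:=\sum_{i=1}^{2m}\chi(u_i/h),&
	\Theta(y,u)&:=G(y,u)+\frac{\gamma}{2m}\sum_{i=1}^{2m}\sin^2(\pi u_i/h)+2\eta,\\
	\Xi(u)&:=\sum_{j=0}^{2m}\psi_j(u)\,\vartheta(N(u)-j),&
	\Delta(y,u)&:=5\gamma-\tfrac12|\zeta|^2-6\gamma\,\Xi(u).
\end{align*}
Since $0\leq6\gamma\Xi\leq\eta$, we have $\Delta\geq-\Theta/2$. The set $Q$ from Lemma~\ref{lem:suspension} is a closed subset of $\widehat Q$.

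\emph{Step 2: verification of \eqref{eq:return}.} Let $Y$ be the union of the closed cubes of the grid $h\Z^{2m}$ which meet $U$, and let $Y_j$ be its $j$-skeleton. Let $\iota\colon\R\to\R$ be the continuous function which sends $[l-1/3,l+1/3]$ to $l$ for each $l\in\Z$ and is affine in between. Then $I(u):=(h\iota(u_i/h))_i$ maps each cube into itself. If $N(u)<j+1$, at most $j$ of the numbers $u_i/h$ have distance at least $1/3$ from $\Z$. For $u\in U$, this implies $I(u)\in Y_j$.

Let $R$ be a neighborhood retraction onto $D$. For small $\delta$ and $h$, the map $e(z,\xi):=(R(z),\xi)$ is defined on $Y$, and $\max_{u\in U}|e(I(u))-u|$ tends to zero as $\delta,h\to0$. Once this maximum is at most $1/(4k)$, the inequality $\Xi(u)>0$ for $u\in U$ implies that $I(u)\in Y_j$ and $e(I(u))\in E_j$ for some $j$. Apply Lemma~\ref{lem:simultaneous} to $e$, and set $z':=z^*\circ I$. We fix $\delta$ so small that, for all small $h$ and all $u\in U$,
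\begin{equation}\label{eq:gain}
	|z'(u)-z|\leq2C\eta,\qquad\xi\cdot(z'(u)-z)\geq6\gamma\,\Xi(u)-2\gamma.
\end{equation}
This is possible since $C$, $\eta$, and $\gamma$ do not depend on $\delta$ or $h$.

Set $u'(y,u):=(z',2\rho(y-z'))$. From $z'\in D$ and $2\rho(y-z)=\xi+\zeta$, we obtain
\begin{align*}
	G(y,u')=\rho|y-z'|^2&=\rho|y-z|^2-(\xi+\zeta)\cdot(z'-z)+\rho|z'-z|^2\\
	&\leq G(y,u)-\tfrac12|\zeta|^2-\xi\cdot(z'-z)+(\rho+1)|z'-z|^2.
\end{align*}
The oscillating term in $\Theta$ has values in $[0,\gamma]$. With \eqref{eq:eta} and \eqref{eq:gain}, we arrive at $\Theta(y,u')\leq\Theta(y,u)+\Delta(y,u)-\gamma$ on $Q$. Thus, Lemma~\ref{lem:suspension} provides a function $\Phi$.

\emph{Step 3: critical points.} Let $(y,w)\in Z$ satisfy $\nabla_w\Phi(y,w)=0$, and take $a$ from Lemma~\ref{lem:suspension}(iii). Below, $O(1)$ denotes quantities which are bounded on $\widehat Q$ independently of $h$. For each $i$,
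\[
	0=\partial_{u_i}\Phi=O(1)+\frac1h\Bigl(\frac{\gamma\pi}{2m}\sin(2\pi u_i/h)+\sigma\chi'(u_i/h)\Bigr),
\]
where $\sigma:=-6a\gamma\sum_j\psi_j(u)\vartheta'(N(u)-j)\geq0$. Since $\chi'(t)\sin(2\pi t)\geq0$ for all $t$, it follows that $\sin(2\pi u_i/h)=O(h)$. For small $h$, each $u_i/h$ is therefore within $1/12$ of $\Z$ or of $\Z+1/2$. Let $j$ be the number of coordinates of the second kind. Then $N=j$ in a neighborhood of $u$, so
\[
	\nabla^2_{uu}\Phi=O(1)+\frac{\gamma\pi^2}{mh^2}\operatorname{diag}\bigl(\cos(2\pi u_i/h)\bigr).
\]
We fix $h$ so small that this matrix is always negative definite on the span of those $j$ coordinates.

From $\Delta(y,u)\geq0$ and $\vartheta(0)=1$, we get $\psi_j(u)<1$ and $|\zeta|^2\leq10\gamma$. The first inequality yields $d_j(u)<1/k$. The second, together with \eqref{eq:eta} and
\[
	\nabla_y(\Theta+a\Delta)=\xi+(1+4\rho-2a\rho)\zeta,
\]
yields $|\nabla_y\Phi-\xi|\leq2/k$. Since $|y-z|\leq2/k$, we have shown that
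\begin{equation}\label{eq:good}
	\dist\bigl((y,\nabla_y\Phi),\gph\cN^j_D\bigr)<5/k\quad\text{and}\quad\nabla^2_{ww}\Phi\text{ has at least $j$ negative eigenvalues.}
\end{equation}

\emph{Step 4: conclusion.} The conditions in \eqref{eq:good} are open, and $Z$ is compact modulo the period. Hence, there is $\beta>0$ such that each point of $Z$ with $|\nabla_w\Phi|\leq\beta$ satisfies \eqref{eq:good} for some $j$, with $j$ eigenvalues below $-\beta$. For large $M$, the function $\varphi_k(y,w):=\Phi(y,Mw)$ has the asserted property.

By Lemma~\ref{lem:suspension}(i),
\[
	2\varphi_k(y,w)\geq\min\bigl\{5k,\ k^3\bigl((\dist(y,D)-1/k)^+\bigr)^2\bigr\},
\]
which gives nonnegativity and (R1). Set $\omega_k(y):=((y,0),0,1/2)/M$. For $y\in D$ with $|y|\leq k$, we have $G(y,(y,0))=0$, and the same part of the lemma gives $\varphi_k(y,\omega_k(y))\leq3\eta\leq3/k$. This proves (R2).
\end{proof}

We can now state the main result.

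\begin{theorem}\label{thm:main}
Let MPDC-LICQ hold at $\bar x\in X$, and let $\mathcal R^*$ be the relaxation from Theorem~\ref{thm:upper}. For each $j\in\N_0$, the following statements are equivalent.
\begin{enumerate}
	\item[(a)] The point $\bar x$ is stationary of level $j$.
	\item[(b)] The point $\bar x$ is a limit of index at most $j$ of every $C^2$ relaxation of $D$.
	\item[(c)] The point $\bar x$ is a limit of index at most $j$ of $\mathcal R^*$.
\end{enumerate}
Moreover, $\bar x$ is stationary of level $m$ if and only if it is a limit of every relaxation of $D$, and this holds if and only if it is a limit of $\mathcal R^*$.
\end{theorem}
\begin{proof}
In view of Theorem~\ref{thm:lower}, it remains to show that limits of $\mathcal R^*$ are stationary of the stated levels. Let $(x_k,w_k)$ be as in Definition~\ref{def:limit}. For large $k$, Theorem~\ref{thm:upper} yields numbers $j_k$ and pairs $(z_k,\lambda_k)\in\gph\cN^{j_k}_D$ with
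\[
	z_k\to F(\bar x),\qquad\nabla f(x_k)+\nabla F(x_k)^\top\lambda_k\to0.
\]
By \eqref{eq:in_V}, we have $\lambda_k\in V$ for large $k$, so MPDC-LICQ implies that $(\lambda_k)$ is bounded. Along a subsequence, $j_k=j'$ is constant and $\lambda_k$ converges. By Corollary~\ref{cor:closed}, $\bar x$ is stationary of level $j'$, and hence of level $m$.

The Hessian of the objective of \eqref{eq:Pk} contains $\nabla^2_{ww}\varphi_k$ as a principal submatrix. It therefore has at least $j'$ eigenvalues below $-k$. In the situation of (c), this forces $j'\leq j$.
\end{proof}

\section{Consequences for particular classes of disjunctive programs}\label{sec:application}

For the classes below, $D$ is a Cartesian product of copies of $\R_-$ and $\{0\}$, which model ordinary constraints, and of nonconvex blocks, see \cite[Section~5]{Meh}. It is shown there that MPDC-LICQ is the usual problem-tailored LICQ in each case. The members of $\fT_D(y)$ are the products of the corresponding cones of the blocks, so we need a product rule. We write $A*B$ for the join of two spaces, with $\varnothing*B=B$.

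\begin{lemma}\label{lem:product}
For disjunctive cones $T_1$ and $T_2$, the set $(T_1\times T_2)^{(\lambda_1,\lambda_2)}$ is homotopy equivalent to $T_1^{\lambda_1}*T_2^{\lambda_2}$.
\end{lemma}
\begin{proof}
The ascent set of the product is contained in $U:=(T_1^{\lambda_1}\times T_2)\cup(T_1\times T_2^{\lambda_2})$. For $(h_1,h_2)\in U$, set $a_i:=\lambda_i\cdot h_i$ and $p:=a_1^++a_2^+>0$. Gradually shrinking $h_i$ by the factor $p/(p+a_i^-)$ preserves both sets and moves $U$ into the ascent set. Hence, the two sets are homotopy equivalent. The open cover of $U$ has the intersection $T_1^{\lambda_1}\times T_2^{\lambda_2}$, and both cones are contractible. By \cite[Section~4.G]{Hat}, $U$ is homotopy equivalent to the double mapping cylinder of the two projections of this intersection, which is the join.
\end{proof}

A join with a contractible factor is contractible. Blocks which are locally convex have empty or convex ascent sets, so at every level they impose the ordinary KKT sign conditions on their multipliers. Below, we assume these conditions and the equation $\nabla_xL(\bar x,\lambda)=0$, and we describe the remaining requirements. For a block $(G_i(x),H_i(x))\in S\subset\R^2$, they concern only \emph{biactive} indices, i.e., those with $G_i(\bar x)=H_i(\bar x)=0$. The multiplier of such a block is denoted by $(\mu_i,\nu_i)$.

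In the planar cases, each ascent set is empty, contractible, or homotopy equivalent to two points. If $b$ blocks are of the last kind and all others are empty, the join is a sphere $\Sph^{b-1}$ up to homotopy. It fails to be $(j-1)$-connected if and only if $b\leq j$.

\subsection{Application to MPCCs}

Let $S=(\R_+\times\{0\})\cup(\{0\}\times\R_+)$. The family $\fT_S(0)$ consists of $S$ and the two axes. One of the ascent sets is empty if $\mu_i\nu_i=0$ or $\mu_i,\nu_i<0$. All are contractible if $\mu_i\nu_i<0$. If $\mu_i,\nu_i>0$, the ascent set of $S$ consists of two rays, and the others are contractible. Thus, level $j$ means
\[
	\mu_i\nu_i\geq0\ \text{ for all biactive $i$},\qquad\mu_i,\nu_i>0\ \text{ for at most $j$ biactive $i$}.
\]
The top level is C-stationarity, and the smallest level of a C-stationary point is its biactive index from \cite{JRS}. By Theorem~\ref{thm:main}, the conclusions of Scholtes \cite{Sch}, namely C-stationarity from first-order and M-stationarity from second-order points, cannot be improved by any relaxation once approximate solutions are admitted. In particular, the loss of M-stationarity found in \cite{KS15} for particular methods occurs for every relaxation.

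\subsection{Application to MPVCs}

Let $S=(\R_+\times\{0\})\cup(\R_-\times\R_+)$. Besides $S$, the family $\fT_S(0)$ contains $\R\times\{0\}$, $\R\times\R_+$, $\R_-\times\R$, and $\R^2$. One of the ascent sets is empty if $\mu_i=0$, or if $\mu_i>0$ and $\nu_i=0$. If $\mu_i,\nu_i>0$, the ascent set of $S$ has two convex components, and the others are contractible. For the remaining multipliers, all are contractible. Thus, level $j$ means
\[
	\mu_i\geq0,\ \mu_i\nu_i\geq0\ \text{ for all biactive $i$},\qquad\mu_i\nu_i>0\ \text{ for at most $j$ biactive $i$}.
\]
The top level is T-stationarity in the sense of \cite{DSS}.

\subsection{Application to CCMPs}

Consider the block $\{x\in\R^n\mid\|x\|_0\leq\kappa\}$ with multiplier $\mu$, where $\|x\|_0$ counts the nonzero entries and $\kappa<n$. The tangent cones near $\bar x$ are
\[
	T_A:=\{h\in\R^n\mid|A\cup\supp h|\leq\kappa\},\qquad A\supset\supp\bar x,\quad|A|\leq\kappa.
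\]
The set $T_A^\mu$ is contractible unless $\mu$ vanishes on $A$. In that case, set $b:=\kappa-|A|$, and shrink all entries with $\mu_ih_i\leq0$ to zero. This shows that $T_A^\mu$ is homotopy equivalent to the $(b-1)$-skeleton of a simplex with $\|\mu\|_0$ vertices. This skeleton is empty if $b=0$ or $\mu=0$, contractible if $1\leq\|\mu\|_0\leq b$, and a nontrivial wedge of $(b-1)$-spheres otherwise. The smallest possible value of $b$ is $(\|\mu\|_0-n+\kappa)^+$, which is less than $\|\mu\|_0$ if $\mu\neq0$. Thus, level $j$ means
\[
	\mu_i=0\ \text{ for all }i\in\supp\bar x,\qquad\|\mu\|_0\leq n-\kappa+j.
\]
At the top level, only the first condition remains. This is the notion called M-stationarity in \cite{BKS}. It is weaker than level $0$ if $\|\bar x\|_0<\kappa$.

\subsection{Application to MPSCs}

Let $S=(\R\times\{0\})\cup(\{0\}\times\R)$. If $\mu_i\nu_i=0$, one of the axes has an empty ascent set. Otherwise, the ascent set of $S$ consists of two rays, and those of the axes are contractible. Thus, level $j$ means
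\[
	\mu_i\nu_i\neq0\ \text{ for at most $j$ biactive $i$}.
\]
The top level is weak stationarity. In \cite{KMS}, examples show that certain relaxations guarantee no more than this. By Theorem~\ref{thm:main}, the same is true for the approximate KKT points of every relaxation.

\section{Final remarks}\label{sec:conclusions}

Under MPDC-LICQ, we characterized the limits which smooth relaxations of a disjunctive program cannot avoid, for each bound on the index, and we constructed one relaxation which avoids all others. M-stationarity and the notions known from critical point theory are the two ends of the resulting scale.

The relaxation $\mathcal R^*$ establishes sharpness and is not proposed as a numerical method. Our index counts only eigenvalues which diverge to $-\infty$, so the results concern multiplier conditions and not second-order conditions at the limit. Finally, the continuity required in (R2) matters. For MPSCs, the KKT points of a single branch are M-stationary, but a discrete variable which selects the branch cannot depend continuously on the feasible point. Methods which branch, or which keep the disjunctive constraint in their subproblems as in \cite{LS26}, are therefore not subject to Theorem~\ref{thm:lower}.

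\end{document}
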